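# High-Dimensional Mean Test for Linear Processes with Arbitrary Long-Run Covariance: Critical Dimension and the Exponential Cost of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We test the mean $\mu$ of a $p$-dimensional linear process from $n$ observations when $p/n\to c>0$. The long-run covariance $\Omega$ is an arbitrary unknown positive definite matrix, and the signal is $\Delta=\mu^\top\Omega^{-1}\mu$. The innovations have i.i.d. coordinates with bounded fourth moments. The coefficient matrices, standardized by $\Omega$, are bounded by a fixed envelope $\psi$ with $\psi_0\ge1$ and $\sum_k(1+|k|)\psi_k<\infty$.

We identify a critical ratio $c_\psi$. Below it, a Hotelling-type test has asymptotically exact size and attains the minimax separation $\Delta\asymp\sqrt p/n$. Above it, the minimax separation is at least of order $n^{3/2}$. The ratio equals one for causal processes and can be arbitrarily small for two-sided ones. The constant in the minimax rate is bounded on both sides through a Remez inequality. For moving averages of order $M$ with bounded standardized coefficients and $c<1$, this constant is $\{\tan(\pi(1+c)/4)\}^{2M+o(M)}$ as first $n$ and then $M$ tends to infinity. For Gaussian moving averages with a common scalar filter, it stays bounded in $M$.

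## 1 Introduction

Large panels of time series are usually dependent over time and across coordinates. The second kind of dependence can be very strong. Asset returns, for example, share market and industry factors. A natural measure of signal in such data is

$$\Delta=\mu^\top\Omega^{-1}\mu,$$

where $\Omega$ is the long-run covariance matrix. It does not depend on the choice of coordinates. For excess returns it is the largest squared long-run Sharpe ratio of any portfolio. We ask how large $\Delta$ must be for detection when $\Omega$ is unknown and $p$ is proportional to $n$.

For independent Gaussian data and $p/n\to c\in(0,1)$, Hotelling's test detects $\Delta$ of order $\sqrt p/n$ for every covariance matrix (Bai and Saranadasa, 1996). The $L_2$-type tests of Bai and Saranadasa (1996) and Chen and Qin (2010) avoid matrix inversion and allow $p>n$, but they lose power against signals in directions of low variance. Regularized versions of Hotelling's test lie between the two (Chen et al., 2011; Li et al., 2020).

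For dependent data, much of the work has followed the $L_2$ approach. Ayyala et al. (2017) treat $M$-dependent Gaussian sequences. Wang and Shao (2020) and Zhang et al. (2025) discard products of nearby observations. Hu, Wang and Feng (2025), our starting point, obtain a normal limit for non-Gaussian linear processes with $p=O(n)$. Their theory assumes a covariance of bounded spectral norm and one scalar filter for all coordinates, whereas their simulations use matrix coefficients. Wang et al. (2026) remove a fixed number of dynamic factors and assume a well-conditioned white-noise remainder. Gupta and Seo (2023) study Wald-type tests with a number of restrictions that grows more slowly than $n$. Liu et al. (2021) give minimax bounds for change points under temporal dependence with identity marginal covariance. To our knowledge, the minimax separation in $\Delta$ has not been determined for linear processes in proportional dimension with unrestricted $\Omega$.

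We determine its order, away from one critical ratio, for linear processes with four moments whose standardized coefficient matrices obey a fixed envelope $\psi$ (Assumptions 1–2 below). The matrices need not commute, and the spectral density may be singular away from frequency zero. There are three main findings.

1. **A critical dimension.** Let $c_\psi$ be the smallest fraction of frequencies on which an admissible scalar filter can be supported. The minimax separation is of order $\sqrt p/n$ for $c<c_\psi$, and at least of order $n^{3/2}$ for $c>c_\psi$. For causal envelopes $c_\psi=1$. Thus, when $p/n\to c<1$, the model of Hu et al. (2025) admits a valid and rate-optimal test with any nonsingular covariance.

2. **An exponential cost of memory.** The long-run variance is already built into $\Delta$, so one might expect little further loss from dependence. For moving averages of order $M$ with bounded standardized coefficients, however, the asymptotic minimax constant grows exponentially in $M$, and we find the exponent exactly. At $c=1/2$ it is $(3+2\sqrt2)^{M+o(M)}$. Two known filters and an unknown mixing matrix suffice to cause this loss. For Gaussian data with one common filter, even an unknown one, the loss does not occur.

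3. **When $L_2$-type tests are optimal.** If $\Omega$ has condition number at most $\kappa$, the cost is governed by the smaller of $\kappa$ and a Remez constant. When $\kappa$ is the smaller, an $L_2$-type test is minimax up to a constant factor. This can happen even though $p<n$.

The upper bounds rest on a lower bound for the smallest eigenvalue of the sample covariance matrix, valid for all $c<c_\psi$. Earlier bounds for dependent data, such as Ziemann (2022) and Ziemann et al. (2023), use blocking and require a burn-in sample size. We begin with the circulant and Lindeberg reductions that Liu et al. (2015) used for simultaneously diagonalizable coefficients. The new step is that the resolvent averages arbitrary coefficient matrices into a single admissible scalar filter, to which a Remez inequality applies. The lower bounds use the fact that many smooth series can fit a constant almost perfectly, an effect related to spurious regression (Phillips, 1998).

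Section 2 gives the test and the main theorems. Section 3 evaluates them for specific classes, and Section 4 concludes. The proofs are in the Appendix.

## 2 Our Methods

### 2.1 Test statistic

We observe $X_1,\dots,X_n\in\mathbb R^p$ with common mean $\mu$ and test

$$H_0:\mu=0\qquad\text{versus}\qquad H_1:\mu\neq0 .$$

Let $S_n=n^{-1}\sum_{t\le n}(X_t-\bar X_n)(X_t-\bar X_n)^\top$. Fix a level $\alpha\in(0,1/2)$, a fraction $\theta\in(0,1)$ and an integer $K\ge3$. Put $n_1=\lfloor\theta n\rfloor$ and $m=\lfloor(n-n_1)/(2K)\rfloor$. After time $n_1$ we take $K$ blocks of length $m$, each preceded by a gap of length $m$:

$$I_i=\{n_1+(2i-1)m+1,\dots,n_1+2im\},\qquad U_i=m^{-1/2}\sum_{t\in I_i}X_t .$$

For a positive definite matrix $S$, define

$$T_{ij}=U_i^\top S^{-1}U_j,\qquad 1\le i<j\le K .$$

Let $\bar T$ and $\hat s$ be the sample mean and standard deviation of these $N=K(K-1)/2$ numbers. The test $\phi(S)$ rejects when $S$ is positive definite and

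$$\sqrt N\,\bar T>t_{N-1,\alpha}\,\hat s,$$

where $t_{N-1,\alpha}$ is the upper $\alpha$-quantile of Student's distribution. The Hotelling-type test is $\phi_H=\phi(S_{n_1})$, and the $L_2$-type test is $\phi_E=\phi(I_p)$. The former is invariant under nonsingular linear transformations of the data.

The gaps play the role of trimming in Wang and Shao (2020) and of band exclusion in Zhang et al. (2025). Calibration by a $t$-statistic built from a few blocks follows Ibragimov and Müller (2010). Zhang and Shao (2024) also use sample splitting for time series mean tests. Unlike Hu et al. (2025), we estimate neither a centering term nor $\operatorname{tr}(\Omega^2)$. The matrix $S_{n_1}$ is not consistent for $\Omega$, and we only need it to be comparable to $\Omega$.

### 2.2 Main results

Fix $\mu_4\ge3$, $\kappa\in[1,\infty]$, and a nonnegative sequence $\psi=(\psi_k)_{k\in\mathbb Z}$ with

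$$\psi_0\ge1,\qquad \Psi=\sum_{k\in\mathbb Z}(1+|k|)\psi_k<\infty .$$

**Assumption 1.** $X_t=\mu+\Omega^{1/2}Y_t$ with $Y_t=\sum_{k\in\mathbb Z}A_kZ_{t-k}$. Here $\Omega$ is positive definite, $A_k\in\mathbb R^{p\times p}$, and $A=\sum_kA_k$ is orthogonal. The $Z_{t,j}$ are i.i.d. with mean zero, variance one and $\mathbb EZ_{t,j}^4\le\mu_4$.

**Assumption 2.** The spectral norms satisfy $\|A_k\|\le\psi_k$ for all $k$.

**Assumption 3.** The condition number of $\Omega$ is at most $\kappa$.

Assumption 3 is void when $\kappa=\infty$, which is our main case. Orthogonality of $A$ is only a normalization. If $X_t=\mu+\sum_kB_kZ_{t-k}$ with $B=\sum_kB_k$ invertible, then $\Omega=BB^\top$ and $\|A_k\|=\|B^{-1}B_k\|$. Assumption 2 is therefore unchanged by nonsingular linear transformations. The model of Hu et al. (2025), with nonsingular covariance, is a case in which every $A_k$ is a multiple of $I_p$.

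The results are expressed through scalar filters. Let

$$\mathcal B_\psi=\Big\{b\in\mathbb R^{\mathbb Z}:|b_k|\le\psi_k,\ \sum_kb_k=1\Big\},\qquad b(\omega)=\sum_kb_ke^{-ik\omega},$$

and let $\operatorname{mes}$ be Lebesgue measure on the circle, normalized to have mass one. Define

$$R_\psi(x)=\sup\big\{r>0:\ \operatorname{mes}\{|b|^2>1/r\}\le x\text{ for some }b\in\mathcal B_\psi\big\},$$

$$c_\psi=\inf_{b\in\mathcal B_\psi}\operatorname{mes}\{b\ne0\}.$$

We call $R_\psi(x)$ the *Remez constant*. It measures how large $|b(0)|^2$ can be relative to the values of $|b|^2$ outside a set of measure $x$. It is nondecreasing, at least one, and infinite if $x\ge1$ or $x>c_\psi$. Every $b\in\mathcal B_\psi$ is $\Psi$-Lipschitz with $b(0)=1$, so $c_\psi>0$. Moreover,

$$R_\psi(x)<\infty\quad\text{for }x<c_\psi. \tag{1}$$

Otherwise there would be filters $b^{(j)}\in\mathcal B_\psi$ with $\operatorname{mes}\{|b^{(j)}|^2>1/j\}\le x$. Since $\mathcal B_\psi$ is compact in $\ell^1$, a subsequence converges uniformly to some $b\in\mathcal B_\psi$. Fatou's lemma then gives $\operatorname{mes}\{b\neq0\}\le x$, a contradiction.

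All asymptotic guarantees below are uniform over the models satisfying the stated assumptions. The first theorem controls the matrix that $\phi_H$ inverts.

**Theorem 2.1.** *Suppose Assumptions 1–2 hold.*

*(i) Let $\limsup p/n\le c$, $\epsilon>0$ and $R_\psi(c+\epsilon)<\infty$. For each $\gamma>0$ there is $C=C(\gamma,\mu_4)$ such that*

$$\liminf_{n\to\infty}\ \mathbb P\Big(S_n\succeq\frac{\epsilon^5}{C\,\Psi^6R_\psi(c+\epsilon)}\,\Omega\Big)\ge1-\gamma .$$

*(ii) Let $p/n\to c$, $0<\epsilon<\min(c,1)$ and $0<r<R_\psi(c-\epsilon)$. There are Gaussian models with $\Omega=I_p$ for which $\lambda_{\min}(S_n)\le1/r+o_P(1)$.*

**Theorem 2.2.** *Suppose Assumptions 1–2 hold, $p\to\infty$ and $\limsup p/n<\theta c_\psi$. The rejection probability of $\phi_H$ tends to $\alpha$ under $H_0$, and tends to one if $n\Delta/\sqrt p\to\infty$. The same conclusions hold for $\phi_E$ under Assumptions 1–3 with $\kappa<\infty$, whenever $p\to\infty$ and $p=O(n)$.*

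We now compare these tests with all others. Fix $\eta\in(0,1)$ and define the minimax separation

$$\rho_n^*=\inf\Big\{\rho>0:\ \text{some test }\phi\text{ has }\ \sup_{\mu=0}\mathbb E\phi+\sup_{\Delta\ge\rho}\mathbb E(1-\phi)\le\eta\Big\}.$$

The suprema range over all models satisfying Assumptions 1–3, and $\inf\emptyset=\infty$. The following is our main result.

**Theorem 2.3.** *Let $p/n\to c\in(0,\infty)$. There is $C=C(c,\eta,\mu_4)$ such that, for all $0<\epsilon<\min(c,1)$,*

$$\liminf_{n\to\infty}\frac{n\rho_n^*}{\sqrt p}\ \ge\ \frac{\epsilon^{3/2}}{C}\,\min\{\kappa,R_\psi(c-\epsilon)\}, \tag{2}$$

$$\limsup_{n\to\infty}\frac{n\rho_n^*}{\sqrt p}\ \le\ C\min\{\kappa,\ \Psi^8\epsilon^{-6}R_\psi(c+\epsilon)\}. \tag{3}$$

*The two terms in (3) are achieved by $\phi_E$ and $\phi_H$, respectively. If $\kappa=\infty$, then*

$$\rho_n^*\asymp\frac{\sqrt p}{n}\quad\text{for }c<c_\psi,\qquad\qquad\liminf_{n\to\infty}n^{-3/2}\rho_n^*>0\quad\text{for }c>c_\psi . \tag{4}$$

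The constant $C$ depends on neither $\psi$ nor $\kappa$. Hence, whenever $\kappa\le R_\psi(c-\epsilon)$ and $\kappa<\infty$, the $L_2$-type test is minimax up to a factor free of both.

## 3 Examples

Call $\psi$ *causal* if $\psi_k=0$ for $k<0$. Our first corollary shows that the critical dimension is decided by an uncertainty principle.

**Corollary 3.1.** *(i) If $\psi$ is causal, then $c_\psi=1$.*

*(ii) Let $\psi_k=Le^{-g(|k|)}$, where $L\ge1$, $g$ is nondecreasing, $g(0)=0$ and $\Psi<\infty$. If $\sum_{k\ge1}g(k)/k^2=\infty$, then $c_\psi=1$ for every $L$. Otherwise $c_\psi\to0$ as $L\to\infty$.*

For two-sided filters, the decay $e^{-|k|/\log(e+|k|)}$ thus permits testing at the rate $\sqrt p/n$ for every $c<1$. The decay $Le^{-|k|^{0.99}}$ does not when $L$ is large.

For finite moving averages the Remez constant is explicit. Let $\mathcal T_M$ denote the Chebyshev polynomial of degree $M$.

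**Corollary 3.2.** *Fix $L\ge1$. Let $\psi_k=L$ for $0\le k\le M$ and $\psi_k=0$ otherwise. Then*

$$R_\psi(x)=\mathcal T_M\{\sec(\pi x/2)\}^2,\qquad0<x<1 .$$

*If $\kappa=\infty$ and $p/n\to c\in(0,1)$, then*

$$\lim_{M\to\infty}\frac1M\log\Big(\limsup_{n\to\infty}\frac{n\rho_n^*}{\sqrt p}\Big)=2\log\tan\frac{\pi(1+c)}4 ,$$

*and the same holds with $\liminf$ in place of $\limsup$.*

The lower bound uses only Gaussian data with two fixed filters. With one filter, the exponential cost disappears.

**Proposition 3.3.** *Let $\psi$ be causal, $\kappa=\infty$ and $p/n\to c\in(0,1)$. Restrict the model to Gaussian innovations and $A_k=b_kI_p$, with $b\in\mathcal B_\psi$ unknown. The minimax separation over this subclass satisfies $\limsup n\rho_n^*/\sqrt p\le C(c,\eta)$, where the constant does not depend on $\psi$.*

## 4 Conclusion

Under Assumptions 1–2, the rate $\sqrt p/n$ for independent data survives temporal dependence and arbitrary $\Omega$ up to the ratio $c_\psi$, and fails beyond it. Below that ratio the constant can still be very large. The difficult panels are unknown mixtures of smooth and rough series, which a common-filter assumption excludes.

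We have not treated the boundary case $c=c_\psi$ or envelopes that change with $n$. The bounds (2) and (3) determine the critical ratio and the exponent in $M$, but not the exact constant for a fixed envelope. The tests are designed to attain these bounds, and we have not studied their finite-sample performance.

## Appendix

## A Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius and nuclear norms. Bold capitals are data matrices whose rows are indexed by time. The vector of ones is $\mathbf 1$, and $\Pi$ is the projection onto $\mathbf 1^\perp$ in the relevant dimension. Put $A(\omega)=\sum_kA_ke^{-ik\omega}$.

*Truncating at $q$* means deleting the terms with $|k|>q$ from $Y_t$. Note that $\sum_{|k|>q}\psi_k\le\Psi/q$. We argue along an arbitrary sequence of models, which gives uniformity. Terms $O(\cdot)$ and $o(\cdot)$ may depend on all fixed parameters. Constants written $C$ do not depend on $\psi$, $\kappa$ or $\epsilon$.

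Replacing $X_t$ by $\Omega^{-1/2}X_t$ and $S$ by $\Omega^{-1/2}S\Omega^{-1/2}$ leaves $T_{ij}$ unchanged. In these *standardized coordinates*, $\Omega=I$ and $\Delta=\|\mu\|^2$.

Since $Z_{t-k}-Z_t$ is, up to sign, a sum of $|k|$ first differences, we have the Beveridge–Nelson decomposition (Phillips and Solo, 1992)

$$Y_t=AZ_t+W_t-W_{t-1},\qquad W_t=\sum_kC_kZ_{t-k},\qquad\sum_k\|C_k\|\le\Psi. \tag{5}$$

## B Important Lemmas

The first lemma collects published results.

**Lemma B.1.**

*(a) (Latała, 2005.) If an $n\times p$ matrix $\mathbf Z$ has independent standardized entries with fourth moments at most $\mu_4$, then $\mathbb E\|\mathbf Z\|\le C(\mu_4)\sqrt{n+p}$.*

*(b) (Oliveira, 2013, Theorem 3.1.) Let $\xi_1,\dots,\xi_n\in\mathbb R^d$ be i.i.d., with $\mathbb E\xi_1\xi_1^\top=I$ and $\mathbb E(v^\top\xi_1)^4\le\mu_4\|v\|^4$ for all $v$. With probability at least $1-2e^{-t}$,*

$$\lambda_{\min}\Big(n^{-1}\sum_i\xi_i\xi_i^\top\Big)\ge1-7\sqrt{\mu_4(d+2t)/n}.$$

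*(c) (de Jong, 1987.) Let $z$ have independent standardized entries with fourth moments at most $\mu_4$. If $Q$ is symmetric with zero diagonal and $\|Q\|/\|Q\|_F\to0$, then $z^\top Qz/(\sqrt2\|Q\|_F)$ converges in law to $N(0,1)$.*

*(d) (Davidson and Szarek, 2001.) For $n\ge p$, the singular values of a standard Gaussian $n\times p$ matrix lie in $[\sqrt n-\sqrt p-t,\sqrt n+\sqrt p+t]$ with probability at least $1-2e^{-t^2/2}$.*

Suppose $\mathbf V$ consists of at most $n$ consecutive observations of $\sum_kC_kZ_{t-k}$. By (a) and the triangle inequality,

$$\mathbb E\|\mathbf V\|\le C\sqrt{n+p}\,\sum_k\|C_k\|. \tag{6}$$

The next lemma reduces matrix filters to scalar ones.

**Lemma B.2.** *Suppose Assumptions 1–2 hold, $\limsup p/n\le c$, $\epsilon>0$ and $R=R_\psi(c+\epsilon)<\infty$. Fix $\lambda>0$, let $\mathbf Y$ have rows $Y_1^\top,\dots,Y_n^\top$, and put*

$$\tau(\mathbf Y)=\operatorname{tr}(n\lambda I_p+\mathbf Y^\top\mathbf Y)^{-1}.$$

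*Then $\mathbb P\{\tau(\mathbf Y)\ge3R/\epsilon\}\to0$.*

**Proof.** Finiteness of $R$ forces $c<1$.

*Step 1: periodization.* The directional derivatives of $\tau$ satisfy, at every point,

$$|\partial_D^r\tau|=O(n^{-1-r/2})\,\|D\|_*^r,\qquad r=1,2,3. \tag{7}$$

To see this, put $F=\mathbf Y/\sqrt n$ and $G_0=(\lambda I+F^\top F)^{-1}$, so that $\tau=n^{-1}\operatorname{tr}G_0$. The $r$th derivative of $G_0$ is a sum of a bounded number of products. Each product has $r$ factors equal to $D/\sqrt n$ or its transpose. The other factors are among $G_0$, $FG_0$, $G_0F^\top$ and $FG_0F^\top$, which have norm at most $\max(1,1/\lambda)$. This proves (7).

Let $\langle s\rangle\in\{1,\dots,n\}$ be congruent to $s$ modulo $n$, and put $Y_t^\circ=\sum_kA_kZ_{\langle t-k\rangle}$. For each $k$, at most $|k|$ values of $t\in[1,n]$ have $t-k\notin[1,n]$. Therefore

$$\mathbb E\|\mathbf Y-\mathbf Y^\circ\|_*\le\sum_t\mathbb E\|Y_t-Y_t^\circ\|\le2\Psi\sqrt p .$$

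By (7), $\tau(\mathbf Y)-\tau(\mathbf Y^\circ)=o_P(1)$.

*Step 2: Gaussian replacement.* We have

$$\mathbf Y^\circ=\sum_{s\le n,\,j\le p}Z_{s,j}D_{s,j},\qquad D_{s,j}=\sum_ke_{\langle s+k\rangle}(A_ke_j)^\top,\qquad\|D_{s,j}\|_*\le\Psi .$$

Take a smooth $h:\mathbb R\to[0,1]$ that is zero below $2R/\epsilon$ and one above $3R/\epsilon$. By (7), the third derivative of $h\{\tau(\mathbf Y^\circ)\}$ in any one innovation is $O(n^{-5/2})$. Replacing the $np$ innovations by standard normals one at a time, as in Lindeberg's method, changes its expectation by $O(n^{-1/2})$. It remains to show that $\mathbb P\{\tau(\mathbf Y^\circ)\ge2R/\epsilon\}\to0$ for Gaussian innovations.

*Step 3: removing one frequency.* Let $\omega_j=2\pi j/n$, $\zeta_j=n^{-1/2}\sum_{t=1}^ne^{-it\omega_j}Z_t$ and $\xi_j=A(\omega_j)\zeta_j$. Parseval's identity gives $\mathbf Y^{\circ\top}\mathbf Y^\circ=\sum_{j=0}^{n-1}\xi_j\xi_j^*$.

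For $0<j<n/2$, the vector $\zeta_j$ is standard circular complex Gaussian. It is independent of all other Fourier coefficients except $\zeta_{n-j}=\bar\zeta_j$. For these $j$ define

$$G=(n\lambda I+\mathbf Y^{\circ\top}\mathbf Y^\circ)^{-1},\quad V_j=(\xi_j,\bar\xi_j),\quad G_j=(G^{-1}-V_jV_j^*)^{-1},\quad M_j=V_j^*G_jV_j .$$

The matrix $G_j$ is real and independent of $\zeta_j$, and $G\preceq G_j\preceq(n\lambda)^{-1}I$. Conditionally on $G_j$, the matrix $M_j$ has mean $m_jI_2$, where

$$m_j=\operatorname{tr}\{A(\omega_j)^*G_jA(\omega_j)\}.$$

Its entries have conditional variance at most $2p\Psi^4/(n\lambda)^2=O(1/n)$. Woodbury's identity gives $V_j^*GV_j=I_2-(I_2+M_j)^{-1}$, and $M\mapsto(I_2+M)^{-1}$ is 1-Lipschitz on positive semidefinite matrices. Hence

$$p\ge\operatorname{tr}(G\mathbf Y^{\circ\top}\mathbf Y^\circ)\ge\sum_{0<j<n/2}\operatorname{tr}(V_j^*GV_j)=\sum_{0<j<n/2}\frac{2m_j}{1+m_j}+O_P(\sqrt n). \tag{8}$$

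*Step 4: a scalar filter.* Write $\tau=\operatorname{tr}G$ and define the random real sequence

$$\beta_k=\operatorname{tr}(A^\top GA_k)/\tau .$$

Since $G$ is positive definite and $A$ is orthogonal, $|\beta_k|\le\|A_kA^\top\|\le\psi_k$ and $\sum_k\beta_k=1$. Thus $\beta\in\mathcal B_\psi$. The Cauchy–Schwarz inequality gives

$$\tau^2|\beta(\omega_j)|^2=|\operatorname{tr}\{A^\top GA(\omega_j)\}|^2\le\tau\operatorname{tr}\{A(\omega_j)^*GA(\omega_j)\}\le\tau m_j .$$

The function $\tau|\beta|^2/(1+\tau|\beta|^2)$ is even in $\omega$. Its Lipschitz constant is at most $2\Psi^2p/(n\lambda)=O(1)$. Dividing (8) by $n$ therefore yields

$$\int\frac{\tau|\beta|^2}{1+\tau|\beta|^2}\,d\operatorname{mes}\le c+o_P(1).$$

By the definition of $R$, we have $\operatorname{mes}\{|\beta|^2>1/(2R)\}>c+\epsilon$. On the event $\tau\ge2R/\epsilon$, the integral is then at least $(c+\epsilon)/(1+\epsilon)>c$. That event must have probability tending to zero. ∎

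**Lemma B.3.** *Suppose Assumptions 1–2 hold, $p\to\infty$ and $p=O(n)$. In standardized coordinates, let $S$ be a symmetric matrix, possibly random, with the following properties for fixed $B_1,B_2>0$.*

*(a) $\|S-\tilde S\|=O_P(1/n)$ for a symmetric $\tilde S$ that depends only on $\{Z_t:t\le n_1+m/2\}$.*

*(b) For each $\gamma>0$ there is $C_\gamma$ with $\liminf\mathbb P\{S\succeq I/(C_\gamma B_1)\}\ge1-\gamma$.*

*(c) $\mathbb P(S\preceq S^+)\to1$ for some $S^+\succeq0$ with $\mathbb ES^+\preceq B_2I$.*

*Then the null rejection probability of $\phi(S)$ tends to $\alpha$. For each $\gamma>0$, its power is at least $1-\gamma-o(1)$ when $m\Delta\ge DB_1B_2\sqrt p$. Here $D$ depends only on $\alpha$, $\gamma$, $K$ and $C_{\gamma/4}$.*

**Proof.** *Step 1: truncation.* Write $U_i=\sqrt m\,\mu+V_i$, and obtain $\tilde V_i$ by truncating at $\lfloor m/2\rfloor$. Then $\tilde S,\tilde V_1,\dots,\tilde V_K$ involve disjoint sets of innovations. We can write $\tilde V_i=Fz_i$, where $F$ is deterministic and $z_i$ stacks the relevant innovations. Also,

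$$\|V_i\|=O_P(\sqrt p),\qquad\|V_i-\tilde V_i\|=O_P(\sqrt p/n).$$

By (5), uniformly over unit vectors $u$, the variable $u^\top\tilde V_i$ is within $O(m^{-1/2})$ in $L^2$ of $m^{-1/2}\sum_{t\in I_i}u^\top AZ_t$. The latter has variance one, so $\Omega_m=FF^\top$ satisfies $\|\Omega_m-I\|\to0$.

Let $W=\tilde S^{-1}$ if $\tilde S$ is positive definite, and $W=I$ otherwise. By (a) and (b), both $S$ and $\tilde S$ are positive definite with probability tending to one. Moreover, $\|W\|=O_P(1)$ and $\|S^{-1}-W\|=O_P(1/n)$. It follows that

$$T_{ij}=m\mu^\top S^{-1}\mu+e_{ij},$$

$$e_{ij}=\sqrt m\,\mu^\top W(\tilde V_i+\tilde V_j)+\tilde V_i^\top W\tilde V_j+o_P(\sqrt{m\Delta}+\sqrt p). \tag{9}$$

*Step 2: size.* Let $\mu=0$ and $\sigma^2=\operatorname{tr}\{(W\Omega_m)^2\}$. By (a) and (c), $\operatorname{tr}\tilde S=O_P(p)$. When $\tilde S$ is positive definite, Jensen's inequality gives $\operatorname{tr}W^2\ge p^3/(\operatorname{tr}\tilde S)^2$. Hence $1/\sigma=O_P(p^{-1/2})$.

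Let $L$ be a symmetric $K\times K$ matrix with zero diagonal and $\sum_{i<j}L_{ij}^2=1$. With $z$ stacking the $z_i$,

$$\sum_{i<j}L_{ij}\tilde V_i^\top W\tilde V_j=z^\top Qz,\qquad Q=\tfrac12L\otimes F^\top WF .$$

The matrix $Q$ is independent of $z$ and has zero diagonal, with $2\|Q\|_F^2=\sigma^2$ and $\|Q\|=O_P(1)$. Apply Lemma B.1(c) conditionally on $W$, and then the Cramér–Wold device. We obtain $(T_{ij}/\sigma)_{i<j}\to N(0,I_N)$ in law. The rejection rule is scale invariant, so its probability tends to $\alpha$.

*Step 3: power.* By Cauchy–Schwarz, $\mu^\top S^{-1}\mu\ge\Delta^2/(\mu^\top S\mu)$. Condition (c) and Markov's inequality then give

$$m\mu^\top S^{-1}\mu\ge\gamma m\Delta/(4B_2)$$

with probability at least $1-\gamma/4-o(1)$. The event $\|W\|\le2C_{\gamma/4}B_1$ has the same probability bound. Given $W$, the two main terms of (9) have second moments at most $C\|W\|^2(m\Delta+p)$. By Chebyshev's inequality, with probability at least $1-\gamma-o(1)$,

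$$\frac{\max_{i<j}|e_{ij}|}{m\mu^\top S^{-1}\mu}\le CB_1B_2\Big(\frac1{\sqrt{m\Delta}}+\frac{\sqrt p}{m\Delta}\Big)\le\frac CD+o(1).$$

We have $\bar T\ge m\mu^\top S^{-1}\mu-\max|e_{ij}|$ and $\hat s\le\sqrt2\max|e_{ij}|$. So the test rejects on this event when $D$ is large. ∎

**Lemma B.4.** *Let $0<\epsilon<\min(c,1)$. Suppose $b\in\mathcal B_\psi$ and $x\ge0$ satisfy $\operatorname{mes}\{|b|>x\}\le c-\epsilon$. Put $q=\lfloor\epsilon n/\{8(1+c)\}\rfloor$ and $y=x+4\Psi/q$. For large $n$, the matrix $\mathsf B=(b_{t-s})_{1\le t\le n,\,s\in\mathbb Z}$ has at most $(c-3\epsilon/4)n$ singular values exceeding $y$. There is also a vector $w$ with $\|w\|^2\le2n$ and $\|\mathbf 1-\mathsf Bw\|\le y\sqrt n$.*

**Proof.** Truncating at $q$ changes $\mathsf B$ by at most $\Psi/q$ in norm. Put $n^\circ=n+2q$. Apart from zero columns, the truncated matrix consists of $n$ rows of an $n^\circ\times n^\circ$ circulant. The singular values of this circulant are within $\Psi/q$ of the numbers $|b(2\pi j/n^\circ)|$.

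If such a number exceeds $x+\pi\Psi/n^\circ$, then $|b|>x$ on the arc of length $2\pi/n^\circ$ centered at that frequency. This can happen for at most $(c-\epsilon)n^\circ\le(c-3\epsilon/4)n$ indices. Since $\pi/n^\circ\le2/q$, the first claim follows from interlacing and Weyl's inequality.

For the second claim, let $w$ be the indicator of $\{1-q,\dots,n+q\}$. Each entry of $\mathbf 1-\mathsf Bw$ is at most $\Psi/q$ in absolute value. ∎

### B.1 Proof of Theorem 2.1

#### Part 1: proof of (i)

We may assume $\Omega=I$ and $\mu=0$. Put $R=R_\psi(c+\epsilon)$ and note that $c+\epsilon<1$. Let $q=\lfloor\epsilon n/8\rfloor$. Let $\mathbf Y_1$ contain the first $n'=n-2q$ observations and $\mathbf Y_2$ the last $q$. The first matrix controls all but a few directions, and the second controls the rest.

Let $\mathbf W$ have rows $W_t^\top$, $n-q\le t<n$, from (5). By (6), there is $C_1=C_1(\gamma,\mu_4)\ge1$ such that, for large $n$,

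$$\max(\|\mathbf Y_2\|,\|\mathbf W\|)\le C_1\Psi\sqrt n \tag{10}$$

with probability at least $1-\gamma$. Set

$$\ell=\Big\lceil\frac{(90C_1\Psi)^2}\epsilon\Big\rceil,\qquad\delta=\frac\epsilon{4000\mu_4\ell},\qquad\lambda=\frac{\delta\epsilon}{12R},\qquad a=\frac1{10}\sqrt{\frac\epsilon\ell}.$$

*Step 1.* Since $\limsup p/n'\le c+\epsilon/2$, Lemma B.2 applies with $(c+\epsilon/2,\epsilon/2)$ in place of $(c,\epsilon)$. With probability tending to one,

$$\operatorname{tr}(n'\lambda I+\mathbf Y_1^\top\mathbf Y_1)^{-1}\le6R/\epsilon .$$

Then at most $\delta n$ eigenvalues of $\mathbf Y_1^\top\mathbf Y_1$ are at most $n'\lambda$. Centering adds at most one to this count.

Obtain $\tilde{\mathbf Y}_1$ by truncating at $q$. By (6), $\|\mathbf Y_1-\tilde{\mathbf Y}_1\|=o_P(1)$. Put $d=\lfloor\delta n\rfloor+1$. Let $E$ be spanned by right singular vectors for the $\min(d,p)$ smallest singular values of $\Pi\tilde{\mathbf Y}_1$. This subspace depends only on $\{Z_t:t\le n-q\}$. Since $n'\ge3n/4$, with probability tending to one,

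$$\|\Pi\mathbf Y_1u\|\ge\tfrac12\sqrt{n\lambda}\,\|u\|\qquad\text{for all }u\perp E. \tag{11}$$

*Step 2.* Among the last $q$ times, take $n_2=\lfloor q/\ell\rfloor$ consecutive blocks of length $\ell$. For large $n$, $n_2\ge\epsilon n/(9\ell)$. Let $H$ be the $n_2\times q$ matrix whose $i$th row is supported on block $i$, with entries

$$h(s)=\sqrt{2/\ell}\,\sin(2\pi s/\ell),\qquad s=1,\dots,\ell .$$

Its rows are orthonormal, and each sums to zero. Since $h(0)=h(\ell)=0$, summation by parts in (5) gives

$$H\mathbf Y_2=H\mathbf Z_2A^\top+H'\mathbf W .$$

Here $\mathbf Z_2$ contains $Z_{n-q+1},\dots,Z_n$. The rows of $H'$ have disjoint supports and entries $h(s)-h(s+1)$, $0\le s<\ell$. Thus $\|H'\|\le9/\ell$, and on (10) we have $\|H'\mathbf W\|\le a\sqrt n$.

The rows of $H\mathbf Z_2A^\top$ are i.i.d., isotropic and independent of $E$. They satisfy the moment condition of Lemma B.1(b), because their projections are linear combinations of the innovations and $\mu_4\ge3$. For large $n$, $d\le n_2/(400\mu_4)$. Apply that lemma within $E$, conditionally on $E$, with $t=d/2$. With probability tending to one,

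$$\|H\mathbf Z_2A^\top u\|\ge\sqrt{n_2/2}\,\|u\|\ge2a\sqrt n\,\|u\|\qquad\text{for all }u\in E .$$

Together with (10), this gives

$$\|H\mathbf Y_2u\|\ge a\sqrt n\,\|u\|\qquad\text{for all }u\in E. \tag{12}$$

*Step 3.* For every $u$,

$$n\,u^\top S_nu\ge\max\{\|\Pi\mathbf Y_1u\|^2,\|H\mathbf Y_2u\|^2\}.$$

Suppose (10)–(12) hold. Write a unit vector as $u=u_1+u_2$ with $u_1\in E$ and $u_2\perp E$.

If $\|u_2\|\le a/(4C_1\Psi)$, then $\|u_1\|\ge1/2$. By (10) and (12), $u^\top S_nu\ge a^2/16$.

Otherwise, note that $\Pi\tilde{\mathbf Y}_1u_1$ and $\Pi\tilde{\mathbf Y}_1u_2$ are orthogonal. Hence

$$\|\Pi\mathbf Y_1u\|\ge\|\Pi\mathbf Y_1u_2\|-2\|\mathbf Y_1-\tilde{\mathbf Y}_1\|.$$

By (11), $u^\top S_nu\ge\lambda a^2/(64C_1^2\Psi^2)-o_P(1)$, uniformly over such $u$.

Finally, $a^2\asymp\epsilon^2/\Psi^2$ and $\lambda\asymp\epsilon^3/(\Psi^2R)$, with constants depending only on $\gamma$ and $\mu_4$. This proves (i).

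#### Part 2: proof of (ii)

Choose $b\in\mathcal B_\psi$ with $\operatorname{mes}\{|b|^2>1/r\}\le c-\epsilon$. Take $A_k=b_kI$ and Gaussian innovations, and apply Lemma B.4 with $x=r^{-1/2}$. If $\mathsf B=\sum_{i\le n}\sigma_iu_iv_i^\top$ is a singular value decomposition, then

$$\mathbf Y=\sum_{i\le n}\sigma_iu_ig_i^\top \tag{13}$$

with independent standard Gaussian vectors $g_i\in\mathbb R^p$. For large $n$, fewer than $p$ indices have $\sigma_i>y$. Choose a unit vector $u$ orthogonal to the corresponding $g_i$ and depending only on them. Then

$$\lambda_{\min}(S_n)\le\|\mathbf Yu\|^2/n\le y^2+o_P(1)=1/r+o_P(1).\qquad∎$$

### B.2 Proof of Theorem 2.2

We verify the conditions of Lemma B.3 in standardized coordinates.

For $\phi_H$, let $\tilde S$ be the sample covariance of the first $n_1$ observations truncated at $\lfloor m/2\rfloor$. By (6), the two data matrices have norm $O_P(\sqrt n)$ and differ by $O_P(n^{-1/2})$, which gives (a). Choose $c'\ge\limsup p/n_1$ and $\epsilon'>0$ with $R_\psi(c'+\epsilon')<\infty$, as (1) permits. Theorem 2.1(i) gives (b) with

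$$B_1=\Psi^6(\epsilon')^{-5}R_\psi(c'+\epsilon'). \tag{14}$$

Since $\mathbb ES_{n_1}\preceq\sum_kA_kA_k^\top\preceq\Psi^2I$, condition (c) holds with $B_2=\Psi^2$.

For $\phi_E$, the standardized matrix $S$ is the inverse of the original $\Omega$. Multiplying it by a positive number does not change the test, so we may assume $\kappa^{-1}I\preceq S\preceq I$. Conditions (a)–(c) hold with $\tilde S=S$, $B_1=\kappa$ and $B_2=1$. ∎

### B.3 Proof of Theorem 2.3

#### Part 1: the upper bound

Take $K=3$ and $\alpha=\gamma=\eta/3$ in Lemma B.3. If $\kappa<\infty$, then $\phi_E$ with $\theta=1/2$ has total error at most $2\eta/3+o(1)$ when $n\Delta\ge C\kappa\sqrt p$.

If $R_\psi(c+\epsilon)<\infty$, then $c<1$. Use $\phi_H$ with $\theta=1-\epsilon/4$, so that $m\sim\epsilon n/24$. We may take $c'=c+\epsilon/2$ and $\epsilon'=\epsilon/2$ in (14). The same error bound then holds when

$$n\Delta\ge C\Psi^8\epsilon^{-6}R_\psi(c+\epsilon)\sqrt p .$$

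This proves (3).

#### Part 2: the lower bound

Let $b$, $x$ and $y$ be as in Lemma B.4. We show that, for large $n$,

$$\rho_n^*\ge\frac{\epsilon^{3/2}}C\,\frac{\sqrt p}n\Big(x^2+\frac1\kappa+\frac{\Psi^2}{\epsilon^2n^2}\Big)^{-1}. \tag{15}$$

*Step 1: two mixtures.* First suppose $\kappa\ge16$. Put $s=\sqrt\kappa/4$ if $\kappa<\infty$, and $s=n$ otherwise. Let $p_2=\lfloor\epsilon n/4\rfloor$ and $p_1=p-p_2$.

Let $\mathbf Y_1$ have $p_1$ independent Gaussian columns with filter $b$. Let $\mathbf Z_2$ be an independent standard Gaussian $n\times p_2$ matrix. For $\Gamma\in\mathbb R^{p_1\times p_2}$ and $\nu\in\mathbb R^{p_2}$, consider the data matrix

$$\mathbf X=\big(s\mathbf Y_1,\ \ \mathbf 1\nu^\top+s\mathbf Y_1\Gamma+\mathbf Z_2\big).$$

Its mean vector is $\mu=(0,\nu^\top)^\top$, and its long-run covariance is $\Omega=\Lambda\Lambda^\top$, where

$$\Lambda=\begin{pmatrix}I&0\\ \Gamma^\top&I\end{pmatrix}\begin{pmatrix}sI&0\\0&I\end{pmatrix}.$$

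The standardized coefficients are $A_k=\Omega^{-1/2}\Lambda\operatorname{diag}(b_kI,1_{\{k=0\}}I)$. Since $\Omega^{-1/2}\Lambda$ is orthogonal and $\psi_0\ge1$, Assumptions 1–2 hold. If $\|\Gamma\|\le1$, the condition number of $\Omega$ is at most $16s^2$, so Assumption 3 holds too. Finally, $\Lambda^{-1}\mu=\mu$ gives $\Delta=\|\nu\|^2$.

Give $\Gamma$ independent $N(0,1/(9p))$ entries. By Lemma B.1(d), $\mathbb P(\|\Gamma\|>1)\to0$. Under the null mixture $P_0$, put $\nu=0$. Under the alternative mixture $P_1$, let the $\nu_j$ be independent and uniform on $\{\pm\sqrt{\rho/p_2}\}$, so that $\Delta=\rho$. The total error of any test is at least

$$1-\operatorname{TV}(P_0,P_1)-2\mathbb P(\|\Gamma\|>1).$$

*Step 2: the distance between the mixtures.* The law of $\mathbf Y_1$ is the same under both. Given $\mathbf Y_1$ and $\nu$, the last $p_2$ columns of $\mathbf X$ are independent with laws $N(\nu_j\mathbf 1,\mathsf C)$, where

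$$\mathsf C=I_n+\frac{s^2}{9p}\mathbf Y_1\mathbf Y_1^\top .$$

Put $J=\mathbf 1^\top\mathsf C^{-1}\mathbf 1$. The usual second moment calculation (Ingster and Suslina, 2003) shows that the conditional chi-square divergence is

$$\cosh^{p_2}(\rho J/p_2)-1\le\exp\{\rho^2J^2/(2p_2)\}-1 .$$

Since $\min\{1,\tfrac12(e^{z^2/2}-1)^{1/2}\}\le z$ for $z\ge0$, averaging over $\mathbf Y_1$ gives

$$\operatorname{TV}(P_0,P_1)\le\rho\,\mathbb EJ/\sqrt{p_2}.$$

Consequently, for large $n$,

$$\rho_n^*\ge\frac{(1-\eta)\sqrt{p_2}}{2\,\mathbb EJ}. \tag{16}$$

*Step 3: fitting the constant.* The ridge regression identity gives

$$J=\min_{a\in\mathbb R^{p_1}}\Big\{\|\mathbf 1-\mathbf Y_1a\|^2+\frac{9p}{s^2}\|a\|^2\Big\}.$$

We choose $a$ as in the range-finder analysis of Halko et al. (2011). Represent $\mathbf Y_1$ by (13), with $g_i\in\mathbb R^{p_1}$ and decreasing $\sigma_i$. Let $k$ be the number of $\sigma_i$ exceeding $y$. By Lemma B.4, $p_1-k-1\ge\epsilon n/3$ for large $n$.

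Let $G_1$ have rows $g_1^\top,\dots,g_k^\top$. With $w$ from Lemma B.4, put $w_1=(v_i^\top w)_{i\le k}$ and $a=G_1^\top(G_1G_1^\top)^{-1}w_1$, taking $a=0$ if $k=0$. The formula for the mean of an inverse Wishart matrix gives

$$\mathbb E\|a\|^2=\frac{\|w_1\|^2}{p_1-k-1}\le\frac6\epsilon .$$

Moreover,

$$\mathsf Bw-\mathbf Y_1a=\sum_{i>k}\sigma_i(v_i^\top w-g_i^\top a)u_i,$$

and $a$ is independent of the $g_i$ in this sum. Therefore

$$\mathbb E\|\mathsf Bw-\mathbf Y_1a\|^2\le y^2(2n+6n/\epsilon).$$

Combining this with $\|\mathbf 1-\mathsf Bw\|^2\le ny^2$, we obtain

$$\mathbb EJ\le\frac{18ny^2}\epsilon+\frac{54p}{\epsilon s^2}\le\frac{Cn}\epsilon\Big(x^2+\frac1\kappa+\frac{\Psi^2}{\epsilon^2n^2}\Big).$$

Now (16) proves (15) for $\kappa\ge16$. If $\kappa<16$, take $\Gamma=0$ and $s=1$ instead. Then $\Omega=I$ and $J=n$, and (16) again implies (15).

*Step 4: conclusion.* For each $0<r<R_\psi(c-\epsilon)$, some filter satisfies the hypothesis of Lemma B.4 with $x^2=1/r$. Let $n\to\infty$ in (15), and then let $r\uparrow R_\psi(c-\epsilon)$. This gives (2).

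Now let $\kappa=\infty$. If $c<c_\psi$, then (1)–(3) with small $\epsilon$ give $\rho_n^*\asymp\sqrt p/n$. If $c>c_\psi$, choose $\epsilon$ with $c-\epsilon>c_\psi$. We may then take $x=0$ in (15), which gives the second assertion of (4). ∎

### B.4 Proofs for Section 3

**Proof of Corollary 3.1.** For causal $b\in\mathcal B_\psi$, the function $\sum_kb_kz^k$ is a nonzero element of the Hardy space $H^2$. Its boundary values are nonzero almost everywhere, which proves (i).

For (ii) we use Beurling's theorem (Koosis, 1988, Chapter VII.B). It states that if a nonzero finite complex measure $\nu$ on $\mathbb R$ satisfies

$$\int_0^\infty\frac1{1+x^2}\log\frac1{|\nu|([x,\infty))}\,dx=\infty,$$

then its Fourier transform cannot vanish on a set of positive measure. Monotonicity of $g$ and $\Psi<\infty$ give $e^{-g(k)}=O(k^{-2})$. Hence, for $b\in\mathcal B_\psi$,

$$\sum_{j\ge k}|b_j|\le Le^{-g(k)/3}\sum_{j\ge0}e^{-2g(j)/3}=O(e^{-g(k)/3}).$$

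If $\sum_kg(k)/k^2=\infty$, the theorem applies to $\nu=\sum_kb_k\delta_k$, and so $c_\psi=1$.

If the series converges, we use the construction of Ingham (1934). For $j\ge1$ let $k_j=\min\{k:g(k)\ge j\}$. Then

$$\sum_jk_j^{-1}\le\sum_j\sum_{k\ge k_j}k^{-2}\le\sum_{k\ge1}g(k)/k^2<\infty .$$

Given $h\in(0,\pi)$, choose $j_0$ with $\sum_{j>j_0}e/k_j\le h$. Let $f$ be the density of a sum of independent uniform variables on $[-e/k_j,e/k_j]$, $j>j_0$. It is continuous, even, unimodal and supported in $[-h,h]$, so $f(0)>0$.

At an integer $k$, every index $j$ with $j_0<j\le g(|k|)$ contributes a factor of modulus at most $1/e$ to its characteristic function. That function is therefore bounded by $e^{j_0+1-g(|k|)}$. Thus $b(\omega)=f(\omega)/f(0)$ defines an element of $\mathcal B_\psi$ for all large $L$, and then $c_\psi\le h/\pi$. ∎

**Proof of Corollary 3.2.** Tikhonov and Yuditskii (2020, Theorem 1.2) prove the following sharp Remez inequality. If a polynomial of degree at most $M$ is bounded by one on the unit circle outside a set of length $2\pi x$, $0<x<1$, then it is bounded by $\mathcal T_M\{\sec(\pi x/2)\}$ on the whole circle. Applying this to $\sqrt r\,b$ gives the upper bound for $R_\psi(x)$.

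For the reverse inequality, take

$$b(\omega)=e^{-iM\omega/2}\,\frac{\mathcal T_M\{\sec(\pi x/2)\cos(\omega/2)\}}{\mathcal T_M\{\sec(\pi x/2)\}} .$$

This is a polynomial of degree $M$ in $e^{-i\omega}$ with real coefficients. Since $|b|\le b(0)=1$, all $|b_k|\le1$, so $b\in\mathcal B_\psi$. The numerator has modulus at most one for $\pi x\le|\omega|\le\pi$. This proves the formula for $R_\psi$.

It follows that

$$M^{-1}\log R_\psi(x)\to2\operatorname{arccosh}\sec(\pi x/2)=2\log\tan\{\pi(1+x)/4\}.$$

Also $\Psi\le L(M+1)^2$. Take logarithms in (2) and (3) and divide by $M$. Letting $M\to\infty$ and then $\epsilon\downarrow0$ completes the proof. ∎

**Proof of Proposition 3.3.** We prewhiten the first $n_1$ observations. Take $K=3$, $\theta=c^{1/3}$ and $\delta=1/\{2R_\psi(\theta)\}$. By (1) and Corollary 3.1(i), $\delta>0$. Every $b\in\mathcal B_\psi$ has $\operatorname{mes}\{|b|^2>\delta\}>\theta$.

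Let $\mathsf T$ be the $n_1\times n_1$ Toeplitz matrix with symbol $|b|^2$. By compactness, it suffices to treat sequences along which $b$ converges in $\ell^1$. Szegő's eigenvalue distribution theorem then shows that at least $\theta n_1$ eigenvalues of $\mathsf T$ exceed $\delta$ for large $n$.

Let $\hat\gamma_k$ be the centered sample autocovariances of the first coordinate over times $1,\dots,n_1$, and put

$$\hat f(\omega)=\frac{\sum_{|k|\le h}\hat\gamma_ke^{-ik\omega}}{\sum_{|k|\le h}\hat\gamma_k}.$$

The true autocovariances are $\Omega_{11}\gamma_k$, where $\sum_k\gamma_ke^{-ik\omega}=|b(\omega)|^2$ and $\sum_k|k\gamma_k|\le\Psi^2$. So there is a fixed $h=h(\Psi,\delta)$ such that $\sup_\omega|\hat f-|b|^2|\le\delta/2$ with probability tending to one.

Let $\hat{\mathsf T}$ be the Toeplitz matrix with symbol $\hat f$, and let $\mathbf X$ contain the first $n_1$ observations. Use $\phi(S)$ with

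$$S=n_1^{-1}\mathbf X^\top\Pi(\hat{\mathsf T}+\delta I)^{-1}\Pi\mathbf X,$$

setting $S=0$ if this is undefined.

In standardized coordinates, $\Pi\mathbf X=\Pi\mathsf T^{1/2}\mathbf G$ with $\mathbf G$ standard Gaussian. With probability tending to one,

$$\frac2{3n_1}\mathbf G^\top\mathsf M\mathbf G\preceq S\preceq\frac2{n_1}\mathbf G^\top\mathsf M\mathbf G,\qquad\mathsf M=\mathsf T^{1/2}\Pi(\mathsf T+\delta I)^{-1}\Pi\mathsf T^{1/2}.$$

The matrix $\mathsf M$ differs from $\mathsf T(\mathsf T+\delta I)^{-1}$ by a matrix of bounded norm and rank at most two. Hence $\operatorname{tr}\mathsf M\le n_1+O(1)$, which gives condition (c) of Lemma B.3 with $B_2=3$.

Also, at least $\theta n_1-2$ eigenvalues of $\mathsf M$ exceed $1/2$. Since $p/n_1\to\theta^2$, Lemma B.1(d) gives

$$\lambda_{\min}(S)\ge(\sqrt\theta-\theta)^2/3-o_P(1).$$

Thus (b) holds with constants depending only on $c$.

Finally, truncating at $\lfloor m/2\rfloor$ changes each of the finitely many $\hat\gamma_k/\Omega_{11}$ by $O_P(1/n)$. It therefore changes $(\hat{\mathsf T}+\delta I)^{-1}$, and by (6) also $S$, by $O_P(1/n)$ in norm. This is (a). Lemma B.3 with $\alpha=\gamma=\eta/3$ completes the proof. ∎
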